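# Last-iterate gradient rates for a conjugate gradient method in non-smooth convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abdollahi and Fatemi proposed a conjugate gradient method, NCG, that minimizes a nonsmooth convex function on $\mathbb R^n$ through its Moreau-Yosida regularization. Under three assumptions, one of which is a bounded level set, they proved $\liminf\|g_k\|=0$ for the gradients $g_k$ of the regularization. We prove that the bounded level set alone gives $\|g_k\|=o(1/k)$ along the whole sequence, for the same algorithm and all values of its parameters. The exponent is optimal. The main step needs no boundedness assumption: $\|g_k\|\le C\|g_j\|$ whenever $j\le k$, where $C$ depends only on $n$ and the parameters. This holds for every Armijo backtracking method with the sufficient descent and trust region properties, and over that class $C$ must be allowed to grow doubly exponentially with $n$. For conjugate gradient methods in the class with nonnegative conjugate parameters and descent constant above $1/2$, we obtain constants independent of $n$.

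*Keywords:* Conjugate gradient method, nonsmooth optimization, Moreau-Yosida regularization, last-iterate convergence.

*AMS Subject Classification:* 90C25, 90C06, 65K05.

## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^n} f(x),\tag{1}$$
where $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is closed, proper and convex. For $\lambda>0$, the Moreau-Yosida regularization
$$F(x)=\min_{z\in\mathbb R^n}\Big\{f(z)+\frac1{2\lambda}\|z-x\|^2\Big\}\tag{2}$$
is smooth and has the same minimizers as $f$. One can therefore solve (1) by the conjugate gradient iteration
$$x_{k+1}=x_k+\alpha_kd_k,\tag{3}$$
$$d_{k+1}=-g_{k+1}+\beta_kd_k,\qquad d_0=-g_0,\tag{4}$$
where $g_k=\nabla F(x_k)$. The vector $g_k$ is a subgradient of $f$ at the proximal point of $x_k$, so its norm is a computable measure of optimality.

Conjugate gradient methods based on (2) were developed in [17, 18], among other papers. Abdollahi and Fatemi [1] adapted a parameter of Fatemi [7] to this setting and called the resulting method NCG. Their main theorem assumes that the initial level set of $F$ is bounded, that $F$ is bounded below, and that its generalized Hessians at the iterates are bounded. It states that $\liminf\|g_k\|=0$ and that accumulation points solve (1).

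More recently, Jauny and Kumar [11] obtained $\|g_k\|\to0$ for a spectral method with inexact proximal points and a bounded level set. Their convergence rate requires strong convexity. Hamana and Narushima [10] obtained an $O(k^{-1/2})$ stationarity rate for a proximal conjugate gradient method. The complexity results in [4, 15] bound the time until a small gradient first appears. The papers [4, 10, 15] allow nonconvex objectives.

For convex problems with a bounded level set, a familiar argument [14] gives $\min_{j\le k}\|g_j\|=O(1/k)$. For the current iterate, the usual inequality $\|g_k\|^2\le 2(F(x_k)-\inf F)/\lambda$ gives only the exponent $1/2$. The exponent $1$ is known for the last iterate of the gradient method with a short fixed step, whose gradient norms decrease; see [6]. The gradient norms of NCG need not decrease. Faster guarantees are available for other algorithms, which switch to accelerated steps [12] or fix the number of iterations in advance [13], but these do not apply to NCG.

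We show that the last iterate of NCG is, up to a constant factor, as good as the best one. As in [1], $F$ and $\nabla F$ are evaluated exactly. The main results are the following.

- For all parameter values, $\|g_k\|\le C_n\min_{j\le k}\|g_j\|$, with $C_n$ independent of $f$ and $x_0$. Moreover, $g_k\to0$ if and only if $f$ has arbitrarily small subgradients.
- We have $\|g_k\|=o(k^{-1/2})$ if $f$ is bounded below, $\|g_k\|=O(k^{-1+\eta})$ for every $\eta>0$ if $f$ has a minimizer, and $\|g_k\|=o(1/k)$ if the iterates are bounded. The exponents $1/2$ and $1$ cannot be increased.
- If $f$ has a minimizer, all $\beta_k$ are nonnegative, and the parameter $c$ of NCG is less than $1/2$, then $\|g_k\|\le C\operatorname{dist}(x_0,\arg\min f)/k$ with $C$ independent of $n$. The sign condition holds automatically for large $\lambda$, and it can always be enforced by truncation.

The first two results hold for every Armijo backtracking method with the sufficient descent and trust region properties. We know of no earlier last-iterate gradient bound of order $1/k$ for this class on general convex functions.

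Section 2 recalls the regularization and the parameter of NCG. Section 3 contains three preliminary lemmas, and Section 4 proves the convergence theorems. Section 5 gives examples showing the limits of possible improvement.

## 2 A brief review

Let $p(x)$ denote the minimizer in (2). The following facts are standard; see [3].

**Theorem 1.** *The function $F$ is finite, convex and differentiable, and $F\le f$. Its gradient $g(x)=(x-p(x))/\lambda$ is $1/\lambda$-Lipschitz, and $g(x)=h$ if and only if $h\in\partial f(x-\lambda h)$. The functions $f$ and $F$ have the same infimum $f^*$ and the same set $S$ of minimizers.*

In particular, $g$ and $\partial f$ have the same range. The examples in Section 5 use one further consequence. If $\ell\le f$ is affine with gradient $h$, then
$$F(x)\ge \ell(x)-\tfrac\lambda2\|h\|^2.\tag{5}$$
If also $\ell(x-\lambda h)=f(x-\lambda h)$, then equality holds in (5) and $g(x)=h$.

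We now recall the conjugate parameter of [1]. Fix $t,\gamma>0$ and $0<c<1$. Put $\tau=t/(1+t^2)$, $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$, and
$$A_k=(y_k-\tau s_k)^Tg_{k+1},\qquad B_k=\frac{\|y_k\|^2\,d_k^Tg_{k+1}}{4c}.$$
Formulas (17) and (18) of [1] read
$$\beta_k^N=\frac{A_k}{T_k}-\frac{B_k}{T_k^2},\qquad T_k=\max\Big\{\gamma\|d_k\|\|y_k\|,\ \|d_k\|\|s_k\|,\ |d_k^Ty_k|,\ \frac{B_k}{A_k}\Big\}.\tag{6}$$
We omit the last entry of the maximum when $A_k=0$. Note that $\beta_k^N=0$ whenever that entry attains the maximum.

## 3 Preliminary results

The first lemma is Lemmas 1 and 2 of [1]. We include the short proof to make clear that it also covers the classical truncation of $\beta_k$ at zero [9].

**Lemma 1.** *Let (3) and (4) be run with $\alpha_k>0$ and $\beta_k\in\{\beta_k^N,0\}$. Then, with $K=2+1/\gamma+1/(4c\gamma^2)$,*
$$g_k^Td_k\le-(1-c)\|g_k\|^2,\qquad \|d_k\|\le K\|g_k\|.\tag{7}$$

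*Proof.* Both inequalities are clear for a direction $d_k=-g_k$. With $\chi=d_k^Tg_{k+1}/T_k$ we have
$$\beta_k^Nd_k^Tg_{k+1}=\chi\, y_k^Tg_{k+1}-\frac{\chi^2\|y_k\|^2}{4c}-\tau\alpha_kT_k\chi^2\le c\|g_{k+1}\|^2,$$
which gives the first inequality. The second follows from the definition of $T_k$ and
$$|\beta_k^N|\|d_k\|\le\Big(\frac{\|y_k\|\|d_k\|}{T_k}+\frac{\tau\|s_k\|\|d_k\|}{T_k}+\frac{\|y_k\|^2\|d_k\|^2}{4cT_k^2}\Big)\|g_{k+1}\|.\tag{8}$$
□

The inequalities (7) are the sufficient descent and trust region properties.

**Lemma 2.** *Let $\beta_k=\beta_k^N$ and $0<\alpha_k\le\delta$ for all $k$. Put $K_\lambda=1+\tau+1/\lambda+1/(4c\lambda^2)$. If*
$$\lambda\tau(1-c)>K_\lambda(1+\tau\delta K_\lambda),\tag{9}$$
*then $\beta_k^N\ge0$ at every iteration.*

*Proof.* Since $T_k\ge\|d_k\|\|s_k\|$ and $\|y_k\|\le\|s_k\|/\lambda$, inequality (8) gives $\|d_k\|\le K_\lambda\|g_k\|$ for all $k$. Hence
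$$A_k=y_k^Tg_k+\|y_k\|^2-\tau s_k^Tg_k-\tau s_k^Ty_k\ge\alpha_k\|g_k\|^2\Big(\tau(1-c)-\frac{K_\lambda}\lambda-\frac{\tau\delta K_\lambda^2}\lambda\Big)>0.$$
Now $T_k\ge B_k/A_k$ implies $A_k-B_k/T_k\ge0$. □

With the other parameters fixed, (9) holds for all large $\lambda$. For the values $t=1$, $c=0.02$ and $\delta=0.5$ used in [1], it holds for $\lambda\ge7$.

The last lemma is the usual packing bound for the sphere.

**Lemma 3.** *A set of unit vectors in $\mathbb R^n$ with mutual distances at least $\varepsilon$ has at most $(1+2/\varepsilon)^n$ elements.*

*Proof.* The open balls of radius $\varepsilon/2$ around the vectors are disjoint and lie in a ball of radius $1+\varepsilon/2$. Compare volumes. □

## 4 Global convergence

We state the method of [1] with stopping tolerance zero.

**Algorithm 1 (NCG).**

- *Step 1.* Choose $x_0\in\mathbb R^n$, $\lambda,\gamma,\delta,t>0$ and $\sigma,c\in(0,1)$. Set $d_0=-g_0$ and $k=0$.
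- *Step 2.* If $g_k=0$, stop.
- *Step 3.* Let $\alpha_k$ be the largest number in $\{\delta,\delta/2,\delta/4,\dots\}$ such that
$$F(x_k+\alpha_kd_k)\le F(x_k)+\sigma\alpha_kg_k^Td_k.\tag{10}$$
- *Step 4.* Compute $x_{k+1}$ and $d_{k+1}$ from (3) and (4) with $\beta_k=\beta_k^N$. Increase $k$ by one and return to Step 2.

Call a sequence $\{x_k\}$ *admissible* if it is generated by (3) and Step 3 from any directions that satisfy (7) with fixed $c\in(0,1)$ and $K\ge1$. By Lemma 1, NCG generates admissible sequences.

If some $g_k$ vanishes, we extend the sequence as a constant. All estimates are then trivial from that index on, so the proofs consider only indices with $g_k\ne0$. We write $F_k=F(x_k)$, and we write $\Delta_k=F_k-f^*$ and $D_k=\operatorname{dist}(x_k,S)$ when these are finite.

Define
$$\alpha_*=\min\Big\{\delta,\frac{\lambda(1-\sigma)(1-c)}{K^2}\Big\},\qquad \mu=\sigma(1-c)\alpha_*,$$
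$$\kappa=\frac{\sigma(1-c)}K<1,\qquad P=\frac{K}{\kappa}>1,\qquad Q=1+\frac{\delta K}\lambda.$$

**Lemma 4.** *Every admissible sequence satisfies $\alpha_k\ge\alpha_*$ and*
$$F_k-F_{k+1}\ge\max\Big\{\mu\|g_k\|^2,\ \kappa\|g_k\|\|s_k\|,\ \frac{\alpha_k\|d_k\|^2}P\Big\},\tag{11}$$
$$\|g_{k+1}\|\le Q\|g_k\|.\tag{12}$$

*Proof.* By Theorem 1, $F(x_k+\alpha d_k)\le F_k+\alpha g_k^Td_k+\alpha^2\|d_k\|^2/(2\lambda)$. Together with (7), this shows that (10) holds for every step of size at most $2\lambda(1-\sigma)(1-c)/K^2$. Thus $\alpha_k\ge\alpha_*$.

Next, (7) and (10) give $F_k-F_{k+1}\ge\sigma(1-c)\alpha_k\|g_k\|^2$, and (11) follows from $\|d_k\|\le K\|g_k\|$. Finally, $\|y_k\|\le\|s_k\|/\lambda\le\delta K\|g_k\|/\lambda$ gives (12). □

The middle bound in (11) is the strong descent inequality of Absil, Mahony and Andrews [2].

The next lemma is the main step. It shows that each large increase of the gradient norm uses up a new direction in $\mathbb R^n$. Compactness of the sphere is also used, for the different purpose of bounding length, in the theory of self-contracted curves [5].

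**Lemma 5.** *Every admissible sequence satisfies*
$$\|g_N\|\le C_n\min_{j\le N}\|g_j\|\quad\text{for all }N,\qquad\text{where } C_n=\Big(\frac{2Q}{\kappa^2}\Big)^{(1+4/\kappa)^n}.$$

*Proof.* Put $G=\min_{j\le N}\|g_j\|>0$, $q=2Q/\kappa^2$ and $w=x_{N+1}$. Let $m$ be the least nonnegative integer with $\|g_N\|\le q^mG$. We must show that $m\le(1+4/\kappa)^n$.

For $0\le l<m$, let $k_l$ be the last index $k\le N$ with $\|g_k\|\le q^lG$. Then $k_l<N$, and by (12),
$$\frac{q^lG}Q<\|g_{k_l}\|\le q^lG<\|g_k\|\qquad(k_l<k\le N).\tag{13}$$
Consequently, for $l<l'$ we have $\|g_{k_l}\|<\frac{\kappa^2}2\|g_{k_{l'}}\|$ and $k_l<k_{l'}$.

Let $j$ be one of the selected indices. By (11) and (13),
$$F_j-F(w)\ge\kappa\sum_{k=j}^N\|g_k\|\|s_k\|\ge\kappa\|g_j\|\|x_j-w\|.\tag{14}$$
Since $F_j>F(w)$, the unit vector $v_j=(x_j-w)/\|x_j-w\|$ is defined. Convexity gives $g_j^T(x_j-w)\ge F_j-F(w)$, so
$$g_j^Tv_j\ge\kappa\|g_j\|.\tag{15}$$

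Now let $i<j$ be two selected indices. Using convexity at $x_j$, then (14), and finally convexity at $x_i$, we obtain
$$\begin{aligned}
g_j^T(x_i-w)&\le F_i-F_j+\|g_j\|\|x_j-w\|\\
&\le F_i-F_j+\frac{F_j-F(w)}\kappa\\
&\le\frac{F_i-F(w)}\kappa\le\frac{\|g_i\|\|x_i-w\|}\kappa .
\end{aligned}$$
Thus $g_j^Tv_i\le\|g_i\|/\kappa\le\frac\kappa2\|g_j\|$. Comparison with (15) yields $\|v_j-v_i\|\ge\kappa/2$. Lemma 3 now gives $m\le(1+4/\kappa)^n$. □

A similar argument limits how quickly the iterates can move away from a minimizer. It is needed only when the level set is unbounded.

**Lemma 6.** *Let $\{x_k\}$ be admissible, $z\in S$ and $0<\eta\le1$. Then the sequence $\psi_k=\|x_k-z\|\Delta_k^\eta$ is bounded.*

*Proof.* Put $r_k=\|x_k-z\|$ and $v_k=(x_k-z)/r_k$. Since $\|g_k\|\le r_k/\lambda$, we have $r_{k+1}\le Qr_k$, and hence $\psi_{k+1}\le Q\psi_k$. By (11) and the inequality $1+u\le e^u$,
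$$\psi_{k+1}\le\psi_k\exp\Big(\frac{\|s_k\|}{r_k}-\frac{\eta\kappa\|g_k\|\|s_k\|}{\Delta_k}\Big).$$
Therefore $\psi_{k+1}>\psi_k$ implies
$$g_k^Tv_k\ge\Delta_k/r_k>\eta\kappa\|g_k\|.\tag{16}$$

Suppose that $\{\psi_k\}$ is unbounded, and put $q=2Q/(\eta\kappa)$. For each $l\ge0$, let $k_l+1$ be the first index at which the sequence exceeds $q^l\psi_0$. Then (16) holds at $k_l$, and $q^l\psi_0/Q<\psi_{k_l}\le q^l\psi_0$.

Let $i=k_l$ and $j=k_{l'}$ with $l<l'$. Then $i<j$ and $r_i/r_j\le\psi_i/\psi_j<\eta\kappa/2$. Since $g_i^T(x_j-x_i)\le F_j-F_i\le0$, it follows that
$$g_i^Tv_j\le\|g_i\|\frac{r_i}{r_j}<\frac{\eta\kappa}2\|g_i\|.$$
By (16), $\|v_i-v_j\|\ge\eta\kappa/2$. We have found infinitely many separated unit vectors, which contradicts Lemma 3. □

We can now prove the main result.

**Theorem 2.** *Let $f$ be closed, proper and convex on $\mathbb R^n$. Let $\{x_k\}$ be generated by NCG with any parameter values, or more generally let it be admissible.*

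1. *For all $j\le k$, $\|g_k\|\le C_n\|g_j\|$.*
2. *We have $\limsup\|g_k\|\le(C_n/\kappa)\inf_x\|g(x)\|$. In particular, $g_k\to0$ if and only if $0$ lies in the closure of the range of $\partial f$.*
3. *If $f$ is bounded below, then $\|g_k\|=o(k^{-1/2})$.*
4. *If $S\neq\emptyset$, then $\|g_k\|=O(k^{-1+\eta})$ for every $\eta>0$, and*
$$\|g_k\|\le\frac{2C_n}{\mu k}\max_{j\le k}D_j\qquad(k\ge1).\tag{17}$$
5. *If $\{x_k\}$ is bounded, in particular if $\{x:F(x)\le F_0\}$ is bounded, then every accumulation point solves (1) and*
$$\lim_{k\to\infty}k\|g_k\|=0.$$

*Proof.* Part 1 is Lemma 5.

For part 2, put $G=\inf_k\|g_k\|$. Part 1 gives $\limsup\|g_k\|\le C_nG$, so we may assume $G>0$. Then $\|s_k\|\ge\alpha_*(1-c)G$, and $l_k=\sum_{j<k}\|s_j\|$ tends to infinity. For any $x$, convexity and (11) give
$$F(x)-\|g(x)\|(\|x_0-x\|+l_k)\le F_k\le F_0-\kappa Gl_k.$$
Dividing by $l_k$ and passing to the limit gives $\kappa G\le\|g(x)\|$. This proves the bound. The equivalence follows because $g$ and $\partial f$ have the same range.

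For the remaining parts we split the run into two halves, as in [14]. Sum (11) from $\lceil k/2\rceil$ to $k$ and apply part 1 to each term. This gives
$$\|g_k\|^2\le\frac{2C_n^2}{\mu k}\big(F_{\lceil k/2\rceil}-F_{k+1}\big).\tag{18}$$
If $f$ is bounded below, then $\{F_k\}$ converges, and part 3 follows.

Suppose $S\ne\emptyset$. Convexity gives $\Delta_j\le\|g_j\|D_j$. By (11), $\Delta_j-\Delta_{j+1}\ge\mu\Delta_j^2/D_j^2$, and so $1/\Delta_{j+1}-1/\Delta_j\ge\mu/D_j^2$. Hence
$$\frac1{\Delta_m}\ge\mu\sum_{j<m}\frac1{D_j^2}.\tag{19}$$
Taking $m=\lceil k/2\rceil$ and using (18) proves (17).

Let $0<\eta\le1$, and let $\Psi$ be a bound for the sequence in Lemma 6. For $j<m$ we have $D_j\le\Psi\Delta_j^{-\eta}\le\Psi\Delta_m^{-\eta}$. Thus (19) gives $\Delta_m^{1+2\eta}\le\Psi^2/(\mu m)$. By (18), $\|g_k\|=O(k^{-1+\eta/(1+2\eta)})$, which completes part 4.

Finally, let $\{x_k\}$ be bounded. Then $\{F_k\}$ is bounded, and (11) gives $g_k\to0$. Every accumulation point therefore lies in $S$, so $D_k\to0$. Now (19) gives $m\Delta_m\to0$, and (18) gives $k\|g_k\|\to0$. □

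The constant $C_n$ grows very quickly with $n$. We next remove this dependence when the conjugate parameters are nonnegative.

Two known devices enter the proof. One is an auxiliary sequence that absorbs the momentum, as in the analysis of the heavy-ball method [8]. The other is the use of iterates as comparison points, as in the last-iterate analysis of Shamir and Zhang [16]. We combine them to obtain an approximate Hermite-Hadamard inequality, (23) below, for the values $F_k$.

**Theorem 3.** *Let $\{x_k\}$ be admissible with $c<1/2$, and suppose that its directions have the form (4) with $\beta_k\ge0$. There are constants $C,C'$, depending only on $c,K,\lambda,\delta,\sigma$, such that*
$$\|g_k\|\le C\|g_j\|\qquad(j\le k).$$
*If $S\ne\emptyset$, then also*
$$\|g_k\|\le\frac{C'D_0}k\quad(k\ge1)\qquad\text{and}\qquad k\|g_k\|\to0.$$

*Proof.* Put $\rho=(1-(1-2c)/K^2)^{1/2}<1$. By (7),
$$\|d_k+g_k\|^2\le\|d_k\|^2-(1-2c)\|g_k\|^2\le\rho^2\|d_k\|^2.$$
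Fix $N\ge1$. Define weights backwards by
$$W_{N-1}=\alpha_{N-1},\qquad W_k=\alpha_k+\beta_kW_{k+1}.$$
Since $\beta_k\ge0$, we have $W_k\ge\alpha_k$. For $j<N$ put
$$V_j=W_j\|d_j\|,\quad \omega_j=F_j-F_N,\quad \Lambda_j=\sum_{k=j}^{N-1}W_k,\quad H_j=\sum_{k=j}^{N-1}W_k\omega_k.$$

Because $\beta_kd_k=d_{k+1}+g_{k+1}$, we have $V_k\le\|s_k\|+\rho V_{k+1}$, where $V_N=0$. The triangle inequality for the Euclidean norm and (11) give
$$\sum_{k=j}^{N-1}V_k^2\le\frac1{(1-\rho)^2}\sum_{k=j}^{N-1}\|s_k\|^2\le E\omega_j,\qquad E=\frac{\delta P}{(1-\rho)^2}.\tag{20}$$
The Cauchy-Schwarz inequality and (11) give
$$\|x_j-x_N\|^2\le\Big(\sum_{k=j}^{N-1}\alpha_k\Big)\Big(\sum_{k=j}^{N-1}\alpha_k\|d_k\|^2\Big)\le P\Lambda_j\omega_j.\tag{21}$$

Set $z_k=x_k+W_k(d_k+g_k)$ for $k<N$, and $z_N=x_N$. Then $z_0=x_0$ and $\|z_k-x_k\|\le V_k$. The definition of the weights gives $z_{k+1}=x_k+W_kd_k$. Therefore, for every $w$,
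$$\begin{aligned}
\|z_k-w\|^2-\|z_{k+1}-w\|^2&=2W_kg_k^T(x_k-w)+W_k^2\|d_k+g_k\|^2-V_k^2\\
&\ge2W_k(F_k-F(w))-V_k^2.
\end{aligned}$$
Summing and using (20), we obtain
$$2\sum_{k=j}^{N-1}W_k(F_k-F(w))\le\|z_j-w\|^2-\|x_N-w\|^2+E\omega_j.\tag{22}$$
Add the instances $w=x_N$ and $w=x_j$ of (22). The result is
$$4H_j-2\Lambda_j\omega_j\le2V_j\|x_j-x_N\|+2V_j^2+2E\omega_j.$$
By (20) and (21), this implies
$$2H_j\le\big(\Lambda_j+\sqrt{EP\Lambda_j}+2E\big)\,\omega_j.\tag{23}$$

To iterate (23), put $L=\sqrt{2EP}$. For $\Lambda\ge0$ let $\xi=\sqrt{\Lambda+L^2}$ and $\varphi(\Lambda)=(\xi+L)^4$. The derivative $\varphi'(\Lambda)=2(\xi+L)^3/\xi$ increases with $\xi$ for $\xi\ge L$, so $\varphi$ is convex. Also
$$\frac{\varphi'(\Lambda)}{\varphi(\Lambda)}=\frac2{\xi^2+L\xi}\le\frac2{\Lambda+\sqrt{EP\Lambda}+2E}.$$
Thus (23) gives $\omega_j\ge H_j\varphi'(\Lambda_j)/\varphi(\Lambda_j)$. For $j<N-1$, convexity of $\varphi$ yields
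$$H_{j+1}=H_j-W_j\omega_j\le H_j\frac{\varphi(\Lambda_j)-W_j\varphi'(\Lambda_j)}{\varphi(\Lambda_j)}\le H_j\frac{\varphi(\Lambda_{j+1})}{\varphi(\Lambda_j)}.$$
Hence $H_j/\varphi(\Lambda_j)$ is nonincreasing in $j$.

We have $H_j\le\Lambda_j\omega_j$ and $\varphi(\Lambda)\ge\Lambda^2$. Moreover, $\omega_j\le\|g_j\|\|x_j-x_N\|$ and (21) imply $\omega_j\le P\Lambda_j\|g_j\|^2$. Consequently,
$$\frac{\alpha_*\mu\|g_{N-1}\|^2}{\varphi(\delta)}\le\frac{H_{N-1}}{\varphi(\Lambda_{N-1})}\le\frac{H_j}{\varphi(\Lambda_j)}\le\frac{\omega_j}{\Lambda_j}\le P\|g_j\|^2.$$
This proves the first claim with $C^2=P\varphi(\delta)/(\alpha_*\mu)$. In particular, (18) holds with $C$ in place of $C_n$.

If $S\ne\emptyset$, apply (22) with $j=0$ and with $w$ the projection of $x_0$ onto $S$. Since $\Delta_0\le D_0^2/(2\lambda)$ and $N$ is arbitrary,
$$2\alpha_*\sum_{k=0}^\infty\Delta_k\le\Big(1+\frac E{2\lambda}\Big)D_0^2.$$
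The sequence $\{\Delta_k\}$ is nonincreasing. Hence $k\Delta_k$ is bounded by a constant times $D_0^2$ and tends to zero. Inequality (18) completes the proof. □

Lemmas 1 and 2 give the following consequence.

**Corollary 1.** *Let $c<1/2$. The conclusions of Theorem 3 hold for NCG whenever (9) is satisfied. They hold for all values of the other parameters if $\beta_k^N$ is replaced by $\max\{\beta_k^N,0\}$.*

Taking $\beta_k=0$, Theorem 3 also covers steepest descent with Armijo backtracking, for every $\sigma\in(0,1)$ and every initial trial step $\delta$.

## 5 Examples and comparisons

We now compare the upper bounds with lower bounds. The first result concerns the exponents and applies to NCG with any parameters.

**Proposition 1.** *Fix the parameters and $\varepsilon>0$, and let $n=1$.*

1. *There are a convex $f$ with bounded level sets and a point $x_0$ from which no admissible sequence satisfies $\|g_k\|=O(k^{-1-\varepsilon})$.*
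2. *There are a convex $f$ that is bounded below and a point $x_0$ from which no admissible sequence satisfies $\|g_k\|=O(k^{-1/2-\varepsilon})$.*

*Proof.* For part 1, take $f(x)=|x|^\nu/\nu$ with $\nu>2+1/\varepsilon$, and take $x_0\ne0$ with $\delta K|x_0|^{\nu-2}\le1/2$. Then $|g(x)|\le|x|^{\nu-1}$, $|x_k|\le|x_0|$, and $x_k\to0$ by Theorem 2. Since
$$|x_{k+1}|\ge|x_k|\big(1-\delta K|x_k|^{\nu-2}\big),$$
the increments of $|x_k|^{2-\nu}$ are bounded above. Hence $|x_k|$ is at least a constant times $k^{-1/(\nu-2)}$. The stated rate would give $|x_k|\le\delta K\sum_{j\ge k}|g_j|=O(k^{-\varepsilon})$, a contradiction.

For part 2, take $0<\nu<2\varepsilon$ and $x_0=1$. Let $f(x)=x^{-\nu}/\nu$ for $x>0$ and $f(x)=+\infty$ otherwise. For $x\ge1$ we have $x\le p(x)\le x+\lambda$ and $g(x)=-p(x)^{-1-\nu}$. Thus $x_k\le x_{k+1}\le x_k+\delta K/x_k$, and $x_k=O(\sqrt k)$. It follows that $|g_k|$ is at least a constant times $k^{-(1+\nu)/2}$. □

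Next we show that the doubly exponential form of $C_n$ cannot be avoided in the class of admissible sequences.

**Proposition 2.** *Let $K=8$, $\delta=1/16$, $\sigma=2/5$, $\lambda=10^{-3}$ and $c\in(0,1)$. Let $n$ be so large that $M=\lfloor e^{(n-1)/1600}\rfloor-2\ge1$. There are a polyhedral convex $f$ on $\mathbb R^n$ with a minimizer, an admissible sequence and an index $k$ such that*
$$\|g_k\|\ge2^{M-1}\|g_0\|>0,\qquad k\|g_k\|\ge2^M\max_{j\le k}D_j.$$

*Proof.* Choose unit vectors $w_0,\dots,w_{M+1}\in\mathbb R^{n-1}$ with $|w_i^Tw_j|\le1/20$ for $i\ne j$. They exist by a union bound: by Hoeffding's inequality, two independent normalized sign vectors violate this condition with probability at most $2e^{-(n-1)/800}$. Put
$$u_p=(w_p,1),\qquad a_p=(w_p+3w_{p+1},-1/5).$$
Then $9\le\|a_p\|^2\le10.4$ and
$$a_p^Tu_j\le0\ \ (j<p),\qquad 0.65\le a_p^Tu_p\le0.95,\qquad a_p^Tu_{p+1}\ge2.75.\tag{24}$$

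Set $N_M=1$ and $N_p=7\sum_{j=p+1}^M4^jN_j$ for $p<M$. Starting from $X_0=0$, let stage $p$ consist of $N_p$ steps equal to $-2^pu_p$, leading from $X_p$ to $X_{p+1}$. The points of stage $p$ are the starting points of these steps.

Define affine functions $\ell_p$ with gradients $2^pa_p$ by
$$\ell_M(X_M)=4^M/4,\qquad \ell_{p+1}(X_{p+1})=\ell_p(X_{p+1})+4^p/4,$$
and let $f=\max\{0,\ell_0,\dots,\ell_M\}$. Write $\Phi(x)=\ell_p(x)$ at the points of stage $p$, and $\Phi(X_{M+1})=\ell_M(X_{M+1})$. By (24), each step of stage $p$ lowers $\Phi$ by an amount between $0.4\cdot4^p$ and $4^p$.

We claim that at each point $x$ of stage $p$,
$$\ell_p(x)-\ell_q(x)\ge4^{\max\{p,q\}}/16\qquad(q\ne p).\tag{25}$$
If $q>p$, then $x-X_q$ is a nonnegative combination of the $u_j$ with $j<q$. Hence $\ell_q(x)\le\Phi(X_q)\le\Phi(x)-0.4\cdot4^{q-1}$, which gives (25).

If $q<p$, follow the difference $\Phi-\ell_q$ along the sequence. It equals $4^q/4$ at $X_{q+1}$. Each step of stage $q+1$ increases it by at least $5.5\cdot4^q-4^{q+1}\ge1$. Each step of a later stage $j$ decreases it by at most $6\cdot4^j$. The choice of $N_{q+1}$ now gives (25). The same estimate shows that all $\ell_q(X_{M+1})\le\ell_M(X_{M+1})<0$, so $X_{M+1}\in S$.

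Moving from $x$ to $x-\lambda2^pa_p$ changes the left side of (25) by at most $21\lambda\,4^{\max\{p,q\}}$, and $\ell_p$ stays positive. The equality case of (5) therefore gives
$$g(x)=2^pa_p,\qquad F(x)=\Phi(x)-\tfrac\lambda2\|2^pa_p\|^2.$$
The direction $d=-16\cdot2^pu_p$ satisfies (7). The norms $\|2^pa_p\|$ increase with $p$, so each step of a stage $p<M$ lowers $F$ by at least $0.4\cdot4^p$. Hence the first trial step $\delta$ is accepted.

The sequence is thus admissible up to $x_k=X_M$, and we continue it with steepest descent directions. We have $\|g_k\|\ge3\cdot2^M$, $\|g_0\|<4$ and $k\ge N_0$. Finally, the path from $X_0$ to $X_{M+1}$ has length at most $2N_0$, so $\max_{j\le k}D_j\le2N_0$. □

The last example concerns NCG itself. It shows that the sign condition in Theorem 3 cannot simply be deleted.

**Proposition 3.** *Let $t=\gamma=\delta=1$ and $c=2/7$. There are $\lambda>0$ and $\sigma\in(0,1)$ with the following property. For every $R>0$ there are a dimension $n$, a polyhedral convex $f$ with a minimizer, and $x_0$ with $D_0\le1$, such that NCG gives $k\|g_k\|\ge R$ for some $k$.*

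*Proof.* We first build a cycle of three steps in $\mathbb R^4$ and then join scaled copies of it.

*The cycle.* Let $a$ be a small power of $1/2$, and put
$$e=2\sqrt a,\qquad h_0=(e,2,0,0),\qquad h_1=(e,1,e,0).$$
Let $-b$ be the value of $\beta^N$ in (6) after a step of size $a$ along $-h_0$ that changes the gradient from $h_0$ to $h_1$. Put $r=1-2b+2a$ and $h_2=(e,-r,-e,0)$. Steps of sizes $a,1,1$ along $-h_0$, $-h_1+bh_0$, $-h_2$ lead from $\zeta_0=0$ to
$$\zeta_1=(-ae,-2a,0,0),\qquad\zeta_2=(-(1+a-b)e,-r,-e,0),$$
$$\zeta_3=v:=(-(2+a-b)e,0,0,0).$$
Extend these definitions by $\zeta_{i+3}=\zeta_i+v$ and $h_{i+3}=h_i$ for $i\in\mathbb Z$.

As $a\to0$, the data in (6) tend to multiples of the second coordinate vector, and the maximum of the first three entries of $T$ tends to $|d||y|$. The limits, computed row by row, are as follows.

| Step | $d$ | $s$ | $y$ | New gradient | $B/(A\lvert d\rvert\lvert y\rvert)$ |
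|---|---|---|---|---|---|
| 0 | $-2$ | $0$ | $-1$ | $1$ | $7/8$ |
| 1 | $-7/8$ | $-7/8$ | $-15/8$ | $-7/8$ | $105/92$ |
| 2 | $7/8$ | $7/8$ | $23/8$ | $2$ | $161/156$ |

The first row gives $b\to1/16$ and $r\to7/8$. In the other two rows the last entry exceeds $1$, so $\beta^N=0$ for all small $a$. Thus (4) and (6) reproduce the three directions periodically when the gradient at $\zeta_i$ is $h_i$.

Put $h_*=(e,-4,4/e,1)$, and let $\psi$ be the maximum of
$$L_0=h_0^T\zeta,\quad L_1=h_1^T\zeta-a,\quad L_2=h_2^T\zeta-r^2-4a,\quad L_*=h_*^T\zeta-12a.$$
All four functions have the same term in the first coordinate. Without that term, their values are as follows.

| | $L_0$ | $L_1$ | $L_2$ | $L_*$ |
|---|---|---|---|---|
| $\zeta_0$ | $0$ | $-a$ | $-r^2-4a$ | $-12a$ |
| $\zeta_1$ | $-4a$ | $-3a$ | $2ar-r^2-4a$ | $-4a$ |
| $\zeta_2$ | $-2r$ | $-r-5a$ | $0$ | $4r-4-12a$ |

Fix $a$ sufficiently small, with $r<15/16$ in particular. Then $L_{i\bmod3}$ is the unique largest function at $\zeta_i$. The three steps lower $\psi$ by the positive amounts $3a+4a^2$, $a(1-4b)$ and $4a$. Also
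$$L_*(\zeta_i-\alpha h_0)\ge\psi(\zeta_i)+2a\qquad(i\equiv0\bmod 3,\ \alpha\ge2a).\tag{26}$$

Choose $\lambda$ so small that $L_{i\bmod 3}$ is still largest at $\zeta_i-\lambda h_i$, that $\lambda\|h\|^2\le a$ for each of the four gradients $h$, and that $\psi(\zeta_i)-\frac\lambda2\|h_i\|^2$ strictly decreases with $i$. Then choose $\sigma$ so small that these decreases, and the number $a/2$, are at least $\sigma\max_i|h_i^T(\zeta_{i+1}-\zeta_i)|$.

Let $Y$ be the unit vector in the direction $(0,1,-15/(16e),\theta)$, with $\theta$ large. Then $Y^Tv=0$, and $h^TY>0$ for all four gradients $h$. Fix $\nu>0$ so that $h^T(Y+\nu v)>0$ for all four.

*Joining the copies.* Let $n=3M+4$ and $\|X_0\|=1$. For $p=0,\dots,M$, choose a linear isometry $J_p:\mathbb R^4\to\mathbb R^n$ with $J_pY=X_p/\|X_p\|$ that maps $Y^\perp$ onto a subspace orthogonal to $X_0$ and to the ranges of all earlier isometries. Put
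$$X_{p+1}=X_p+\nu\|X_p\|J_pv.$$
Then $\|X_p\|=(1+\nu^2\|v\|^2)^{p/2}$. For positive integers $N_p$, define $\varepsilon_p=\nu\|X_p\|/N_p$ and
$$f_p(x)=\varepsilon_p^2\Big[\psi\big(J_p^T(x-X_{p+1})/\varepsilon_p\big)-2a\Big],\qquad f=\max\{0,f_0,\dots,f_M\}.$$
The choice of $\nu$ gives $f_p(0)<0$. Hence $0\in S$, and $x_0=X_0$ satisfies $D_0\le1$.

Stage $p$ consists of the points $x=X_{p+1}+\varepsilon_pJ_p\zeta_i$ with $-3N_p\le i\le-1$. Its first point is $X_p$. For each such point put $x'=x-\lambda\varepsilon_pJ_ph_i$. Since $\psi(\zeta_i)\ge4a$, we have $f_p(x')\ge a\varepsilon_p^2$. We choose $N_0,N_1,\dots$ successively so large that the following three statements hold.

- For $q<p$, $f_q(x')<0$. This is possible because $x'$ is within $O(\varepsilon_p)$ of the segment $[X_p,X_{p+1}]$, on which $f_q=-2a\varepsilon_q^2$.
- For $q>p$, $f_q<a\varepsilon_p^2$ at all these points $x'$ and at $X_{p+1}$. This is possible because $f_q(0)<0$ and $f_q$ has Lipschitz constant $O(\varepsilon_q)$.
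- For $p<M$, formula (6) gives $\beta^N=0$ when $d=s=-G$ and the gradient changes from $G=\varepsilon_pJ_ph_2$ to $G'=\varepsilon_{p+1}J_{p+1}h_0$.

To justify the third statement, note that
$$G^TG'=\varepsilon_p\varepsilon_{p+1}\,(h_0^TY)\,h_2^T(Y+\nu v)\,\frac{\|X_p\|}{\|X_{p+1}\|}>0,\qquad A=\|G'\|^2-\tfrac12G^TG'.$$
As $\varepsilon_{p+1}\to0$, we get $B/A\to\frac74\|G\|^2$, while the other entries of $T$ tend to $\|G\|^2$.

By the first two statements and the equality case of (5),
$$g(x)=\varepsilon_pJ_ph_i,\qquad F(x)=\varepsilon_p^2\Big[\psi(\zeta_i)-2a-\tfrac\lambda2\|h_i\|^2\Big].$$
The value of $\beta^N$ is unchanged when its data are multiplied by $\varepsilon_pJ_p$. At the first step of each cycle, (5) and (26) show that all trial steps larger than $a$ are rejected. The prescribed steps within a stage are accepted by the choice of $\sigma$. So is the step into the next stage, because it lowers $F$ from at least $\frac32a\varepsilon_p^2$ to at most $f(X_{p+1})<a\varepsilon_p^2$.

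NCG therefore visits exactly the listed points. At the last point of stage $M$ we have $k\ge N_M$, and so
$$k\|g_k\|\ge N_M\varepsilon_M\|h_2\|=\nu\|h_2\|\|X_M\|.$$
The right side tends to infinity with $M$. □

## 6 Conclusion

For NCG with exact proximal evaluations, the conclusion $\liminf\|g_k\|=0$ of [1] can be strengthened to $k\|g_k\|\to0$. This needs only the bounded level set, holds for all parameter values, and has the optimal exponent. It rests on the fact that, in a fixed dimension, the gradient norm along an admissible sequence can increase only by a bounded factor. With $c<1/2$ and nonnegative conjugate parameters, that factor is independent of the dimension, and the existence of a minimizer is enough for the rate.

Two questions are not settled here. We do not know whether NCG itself attains the doubly exponential growth of Proposition 2. We also do not know whether untruncated NCG has a dimension-free bound at the parameter values used in the experiments of [1], where $\lambda=1$ and condition (9) fails.
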